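\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Hi}{\mathbb H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A characterization of tracial Jordan algebras by the metric projections onto
mutually dual cones in Hilbert spaces\thanks{{\it 2020 Mathematics Subject Classification:}
Primary 46L70, Secondary 17C65, 46B40, 90C33; {\it Key words and phrases:} subadditive
projections, isotone projections, self-dual cones, JBW-algebras.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K$ and $L$ be mutually dual pointed closed convex cones in a real Hilbert space, let
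$P_K$ and $P_L$ be the metric projections onto them, and let $e$ be any vector. We prove the
equivalence of two assertions: (i) $P_K$ and $P_L$ are subadditive along $e$ (i.e.,
$P_Ku+P_Kv-P_K(u+v)\in K$ and $P_Lu+P_Lv-P_L(u+v)\in L$ whenever $u-v\in\R e$); (ii) $K$ is
the orthogonal sum of a cone orthogonal to $e$ and of the positive cones of the $L^2$-spaces
of two JBW-algebras with finite traces, and $e$ is the difference of the units of these
algebras. Subadditivity along all directions is known to characterize the Hilbert lattices.
Thus, subadditivity along one direction characterizes their noncommutative counterparts. In
contrast with the theorems of Koecher--Vinberg and Bellissard--Iochum, neither self-duality
nor any homogeneity is assumed. The cones may have no interior points and no extreme rays.
\end{abstract}

\section{Introduction}

By a cone we always mean a nonempty closed convex cone. A complementarity problem on a cone
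$K$ of a Hilbert space is a fixed point problem for a mapping $x\mapsto P_K(x-f(x))$, and
order properties of the metric projection $P_K$ lead to iterative methods for solving it
\cite{IN2}. The two properties used for this purpose are dual: if $L$ is the dual of $K$, then
$P_K$ is isotone for the order of $K$ exactly when $P_L$ is subadditive for the order of $L$.
This was proved by A.~B.~N\'emeth and S.~Z.~N\'emeth \cite{NN} in Euclidean spaces and by
S.~Z.~N\'emeth \cite{SZN} in Hilbert spaces. Both properties are very restrictive. A pointed
generating cone with isotone projection is latticial \cite{IN1}. By the duality and a theorem
of A.~B.~N\'emeth \cite{ABN} (see also \cite[Theorem 8]{NN2}), the pointed generating cones
for which both $P_K$ and $P_L$ are subadditive are the positive cones of Hilbert lattices. This
leaves out the Lorentz cone, the cone of positive semidefinite matrices and the other
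nonlatticial cones of Jordan algebras, although the lattice-like operations used in \cite{SZN}
originate from these cones \cite{GST}.

On these cones one case of the subadditivity survives: $P_K(u+v)\le_K P_Ku+P_Kv$ holds if $u-v$
is a multiple of the unit. Our main result (Theorem \ref{main}) states that there is essentially
no other example. If $K$ and $L$ are mutually dual pointed cones in a Hilbert space and both
projections are subadditive along a vector $e$, then $e$ belongs to an orthogonal summand on
which $K$ is the positive cone of the $L^2$-space of a JBW-algebra with a finite trace. In
particular, for an irreducible cone a single nonzero direction of this kind determines a Jordan
product whose squares are dense in the cone.

The classical characterizations of these cones start from a large group of symmetries. In
Euclidean spaces the Koecher--Vinberg theorem \cite{FK} requires self-duality and a transitive
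action on the interior; for cones with interior in infinite dimension see \cite{Chu,LRW}. The
closest predecessor of our result is the theorem of Bellissard and Iochum \cite{BI}, which
builds on the work of Connes \cite{Connes} (see also \cite{Iochum}). It describes the same
$L^2$-cones by self-duality, the existence of a trace vector and facial homogeneity, the last
condition attaching a one-parameter group of automorphisms to each face. Another line of
research starts from a spectral theorem \cite{AS,Araki,BBKM}. There the Jordan product is
obtained after adding axioms on pure states or compressions \cite{AS,Araki}, or, in finite
dimension, a transitive action on frames \cite{BMU,BH}. We show (Theorem \ref{second}) that in
a Hilbert space of any dimension nothing has to be added: a self-dual cone covered by ordinary
$L^2$-cones with a common unit comes from a Jordan algebra.

The main difficulty lies in cones such as that of a von Neumann factor of type II$_1$. They have
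no extreme rays and no interior, and the unit ball is not compact. This case also has a
consequence for Euclidean spaces, namely a stability statement with constants independent of
the dimension (Corollary \ref{stab}). Algebras without a finite trace are not treated here.

We proceed as follows. After fixing the terminology, we split off a self-dual summand and define
the square of a bounded vector in it. Differentiating the projection at generic points, we
obtain a Peirce decomposition. With its help we prove that squaring is a quadratic mapping, and
in the last section we deduce the main result.

\section{Preliminaries}

Let $(\Hi,\ip\cdot\cdot)$ be a real Hilbert space. For a cone $K\subset\Hi$ we write $x\le_Ky$
if $y-x\in K$, and $K^*=\{y:\ip xy\ge0\text{ for all }x\in K\}$. The cones $K$ and $L$ are
\emph{mutually dual} if $L=K^*$, or equivalently $K=L^*$. The cone $K$ is \emph{self-dual} if
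$K=K^*$, and \emph{irreducible} if it is not the sum of two mutually orthogonal nonzero cones.
It is \emph{pointed} if $K\cap(-K)=\{0\}$, which means that $K^*-K^*$ is dense. A vector $e$ is
\emph{strictly positive} on $K$ if $\ip ek>0$ for all $k\in K\setminus\{0\}$.

The metric projection $P_K$ is nonexpansive and positively homogeneous, and it is the gradient
of $x\mapsto\frac12\|P_Kx\|^2$. We use Moreau's theorem \cite{Moreau} in the following form.

\begin{lemma}\label{moreau}
Let $K,L$ be mutually dual cones. Then $a=P_Kx$ and $b=P_L(-x)$ if and only if $x=a-b$,
$a\in K$, $b\in L$ and $\ip ab=0$. In particular, $\|P_Kx\|^2=\ip x{P_Kx}$, and $P_Kx=0$ exactly
when $-x\in L$.
\end{lemma}

\begin{lemma}\label{sd}
Let $K\subset K^*$. If each vector of a dense set is a difference of two orthogonal elements of
$K$, then $K$ is self-dual.
\end{lemma}

\begin{proof}
By Lemma \ref{moreau}, $P_Kx-x\in K$ on a dense set, hence everywhere. For $x\in-K^*$ this says
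that $-x\in K$.
\end{proof}

Let $e\in\Hi$. We call $P_K$ \emph{isotone along $e$} if $P_Kx\le_KP_K(x+te)$ for all $x\in\Hi$
and $t\ge0$. We call it \emph{subadditive along $e$} if
\[P_K(u+v)\le_KP_Ku+P_Kv\qquad\text{whenever }u-v\in\R e.\]
By homogeneity and continuity, the latter means that all the curves $t\mapsto P_K(x+te)$ are
convex with respect to $\le_K$.

A \emph{Jordan algebra} is a commutative real algebra in which
$x^2\circ(x\circ y)=x\circ(x^2\circ y)$. A \emph{JB-algebra} is a Jordan algebra with a complete
norm satisfying $\|x\circ y\|\le\|x\|\|y\|$ and $\|x\|^2=\|x^2\|\le\|x^2+y^2\|$; it is ordered
by its cone of squares. A \emph{JBW-algebra} is a monotone complete JB-algebra with a separating
set of positive normal functionals; it has a unit. A \emph{tracial JBW-algebra} $(M,\tau)$ is a
JBW-algebra, possibly zero, with a faithful positive normal functional $\tau$ such that
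$\tau((x\circ y)\circ z)=\tau(x\circ(y\circ z))$. We denote by $L^2(M,\tau)$ the completion of
$M$ for the scalar product $\tau(x\circ y)$, and by $L^2_+(M,\tau)$ the closure of the set of
squares. Examples are the Euclidean Jordan algebras and the self-adjoint parts of the von
Neumann algebras with a faithful normal finite trace.

We quote two results. For the first see \cite[Chapter 3]{HS} or \cite[Chapter 1]{AS}, and for
the second see \cite[Theorem 6.42]{BL}.

\begin{theorem}\label{jb}
\begin{enumerate}[(a)]
\item Let $M$ be a complete order unit space and a Jordan algebra whose unit is the order unit
$e$. If $-e\le x\le e$ implies $0\le x^2\le e$, then $M$ is a JB-algebra.
\item In a unital JB-algebra the closed unital subalgebra generated by one element is isomorphic
to the algebra of continuous real functions on a compact space. Moreover,
$2a\circ(a\circ b)-a^2\circ b\ge0$ whenever $b\ge0$.
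\end{enumerate}
\end{theorem}

\begin{theorem}\label{gat}
A Lipschitz mapping from an open subset of a separable Banach space into a Hilbert space has a
bounded linear G\^ateaux derivative at a dense set of points.
\end{theorem}

We also need the symmetry of second derivatives. Let $G:\Hi\to\Hi$ be Lipschitz and the gradient
of a real function, and let $E$ be a finite dimensional subspace. If $G|_{x+E}$ has a linear
G\^ateaux derivative $D$ at $x$, then $D$ is a Fr\'echet derivative, and Young's theorem gives
\begin{equation}\label{young}
\ip{Dv}w=\ip v{Dw}\qquad(v,w\in E).
\end{equation}

\section{The splitting of the cones}

We call a triple $(\Hi,K,e)$ \emph{admissible} if $K$ is self-dual, $e$ is strictly positive on
$K$ (so that $e\in K$) and $P_K$ is subadditive along $e$.

\begin{lemma}\label{split}
Let $K,L$ be mutually dual pointed cones such that $P_K$ and $P_L$ are subadditive along $e$.
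Then there are orthogonal decompositions $\Hi=\Hi_0\oplus\Hi_1\oplus\Hi_2$ and
$K=K_0\oplus K_1\oplus K_2$ such that $e=e_1-e_2$, where $(\Hi_1,K_1,e_1)$ and $(\Hi_2,K_2,e_2)$
are admissible.
\end{lemma}

\begin{proof}
Put $C=K\cap L$. Since $P_L(-x-te)=P_K(x+te)-x-te$, the curves $t\mapsto P_K(x+te)$ and
$t\mapsto P_L(x+te)$ are convex with respect to $\le_C$. Their difference quotients increase, and
$P_K(x+te)/t\to P_Ke$ as $t\to\infty$. Hence
\begin{equation}\label{slope}
P_K(x+te)\le_CP_Kx+tP_Ke\qquad(t\ge0).
\end{equation}
The same holds with $L$ in place of $K$, and with $-e$ in place of $e$.

Let $e_1=P_Ke$ and $e_2=P_L(-e)$. Choose $l_n,l_n'\in L$ with $l_n-l_n'\to e$. Then
$P_K(e-l_n)\to0$, while $P_K(e-l_n)\le_Ce_1$ by \eqref{slope}. Thus $e_1\in C$, and in the same
way $e_2\in C$. Lemma \ref{moreau} now gives $e_1=P_Le$ and $e_2=P_K(-e)$ as well. Put
\[u=e_1+e_2,\qquad K_0=K\cap u^\perp,\]
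and for $i=1,2$ let $K_i$ be the closure of $\{c\in C:c\le_Cte_i\text{ for some }t\ge0\}$. An
element of $K$ orthogonal to $e_i$ is orthogonal to $K_i$. As $e_1\perp e_2$, it follows that
$K_0,K_1,K_2$ are mutually orthogonal, and that $e_i$ is strictly positive on $K_i$. Write
$A=K_1+K_2\subset C$ and $Z=K\cap e^\perp$, so that $Z^*$ is the closure of $L+\R e$.

We shall use twice that a $\le_C$-convex curve which equals $a$ near $0$ takes all its values in
$a+C$. Let $l\in L$ and $\ve>0$. The curve $P_K(-l-\ve u+te)$ vanishes for $|t|\le\ve$, so it
stays in $C$. Letting $\ve\to0$ and using \eqref{slope}, we get $P_K(-l+te)\in A$ for all real
$t$. Hence $P_K(-y)\in A$ for $y\in Z^*$. If also $y\in A^*$, then
$\|P_K(-y)\|^2=-\ip y{P_K(-y)}\le0$. Therefore
\[Z^*\cap A^*\subset L.\]

Now let $y\in A^*$, $\ve>0$ and $a=P_Z(-y-\ve u)$. For $|t|\le\ve$ the vector $a+y+\ve u-te$ is
orthogonal to $a$ and belongs to $Z^*\cap A^*\subset L$. By Lemma \ref{moreau}, the curve
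$P_K(-y-\ve u+te)$ equals $a$ for these $t$, so it stays in $a+C$. Since it is orthogonal to
$P_L(y+\ve u-te)\in L$, the vector $a$ is orthogonal to $P_L(y+\ve u-te)$ for every $t$.
Dividing by $|t|$ and letting $t\to\pm\infty$, we get $a\in K_0$. Letting $\ve\to0$, we get
$P_K(-y)\in K_0$. As before, this implies $A^*\cap K_0^*\subset L$. Passing to the duals,
$K=K_0\oplus K_1\oplus K_2$.

By symmetry, $L=(L\cap u^\perp)\oplus K_1\oplus K_2$. For $i=1,2$ let $\Hi_i$ be the closed span
of $K_i$, and let $\Hi_0=(\Hi_1\oplus\Hi_2)^\perp$. The dual of $K_i$ in $\Hi_i$ is
$L\cap\Hi_i=K_i$. Finally, $P_K$ acts componentwise, so $P_{K_i}$ is subadditive along $e_i$.
\end{proof}

\section{Functions of a vector and idempotents}

In this section and the next two, $(\Hi,K,e)$ is admissible and $\Hi\ne\{0\}$. We write $\le$
for $\le_K$, $[a,b]$ for order intervals, and
\[x^+=P_Kx,\qquad x^-=P_K(-x),\qquad|x|=x^++x^-,\qquad\tau(x)=\ip ex.\]
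If $0\le a\le b$, then $\|b-a\|^2\le\|b\|^2-\|a\|^2$. Hence monotone order bounded nets converge
in norm.

A \emph{commutative model} is a linear isometry $J:L^2(\Omega,\mu)\to\Hi$, where $\mu$ is a
finite measure, such that $J1=e$ and $Jg\in K$ for $g\ge0$. By Lemma \ref{moreau},
$J(g^+)=(Jg)^+$; in particular, $Jg\in K$ only if $g\ge0$. The next lemma is an analogue of
Freudenthal's spectral theorem for vector lattices.

\begin{lemma}\label{spec}
Every $x\in\Hi$ has the form $Jg$ for a commutative model $J$. The distribution $\mu_x$ of $g$
and the vectors $f(x):=J(f\circ g)$, $f\in L^2(\mu_x)$, do not depend on the model.
\end{lemma}

\begin{proof}
Consider the convex curves $\gamma(t)=(x-te)^+$ and $\delta(t)=(te-x)^+=\gamma(t)-x+te$. We have
$\|\gamma(t)\|^2+t\tau(\gamma(t))=\ip x{\gamma(t)}$. So, as $t\to\infty$, the vector $\gamma(t)$
stays bounded and its weak cluster points lie in $K\cap e^\perp=\{0\}$. The same identity then
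gives $\gamma(t)\to0$ in norm. Likewise $\delta(t)\to0$ as $t\to-\infty$. By convexity, $\gamma$
decreases and $\delta$ increases, so the difference quotients of $\delta$ lie in $[0,e]$.

Being monotone, these quotients converge to a right derivative $E_t\in[0,e]$. Testing against
elements of $K$, we see that $E_t$ is increasing and right continuous, and that
$\delta(t)-\delta(s)=\int_s^tE_r\,dr$. The right derivative of $\gamma$ is $E_t-e$. From
$E_t\le\delta(t+1)$ and $e-E_t\le\gamma(t-1)$ it follows that $E_t$ tends to $0$ at $-\infty$ and
to $e$ at $+\infty$.

If $s<t\le r$, then $0\le(t-s)E_s\le\delta(t)$ and $0\le\gamma(r)\le\gamma(t)$, whence
$E_s\perp\gamma(r)$. Thus $E_s\perp e-E_t$. By right continuity,
$\ip{E_s}{E_t}=\tau(E_s)$ for all $s\le t$. Let $\mu_x$ be the measure with distribution function
$\tau(E_t)$. Then $1_{(-\infty,t]}\mapsto E_t$ extends to a commutative model defined on
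$L^2(\R,\mu_x)$. Integrating in $t$ and using monotone convergence, we find that it maps the
functions $\lambda^-$ and $\lambda^+$ to $\delta(0)=x^-$ and $\gamma(0)=x^+$. So it maps the
identity function to $x$.

If $x=Jg$ in any model, then $\delta(t)=J((t-g)^+)$ and $E_t=J1_{\{g\le t\}}$. This proves the
independence.
\end{proof}

Let $M$ be the space of those $x$ for which $-\lambda e\le x\le\lambda e$ with some
$\lambda\ge0$, and let $\|x\|_\infty$ be the least such $\lambda$. Then
$\|x\|\le\|e\|\|x\|_\infty$, and $M$ is a complete order unit space which is dense in $\Hi$.
Each $x\in M$ has a square $x^2\in M$. Computing in a model, we get
\begin{equation}\label{square}
x^2=\int_{-R}^R\bigl(|x-te|-|t|e\bigr)\,dt\qquad\text{if }\|x\|_\infty\le R.
\end{equation}
Thus, on $\|\cdot\|_\infty$-bounded sets, squaring is Lipschitz for the norm of $\Hi$.

An \emph{idempotent} is a vector $p\in[0,e]$ orthogonal to $p':=e-p$. For idempotents $p,q$ we
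have $\|p\|^2=\tau(p)$ and
\begin{equation}\label{dist}
\|p-q\|^2=\ip p{q'}+\ip{p'}q.
\end{equation}
A \emph{frame} is a finite family of mutually orthogonal vectors $c_i\in K$ with sum $e$. Its
members are idempotents, and it defines a commutative model. Hence
$f(\sum\lambda_ic_i)=\sum f(\lambda_i)c_i$. Since $\ip cz\le\tau(z^+)$ for $c\in[0,e]$,
\begin{equation}\label{max}
1_{(\lambda,\infty)}(x)\ \text{ maximizes }\ \ip\cdot{x-\lambda e}\ \text{ on }[0,e].
\end{equation}

\begin{lemma}\label{gap}
Let $(c_i)$ be a frame, $x=\sum\lambda_ic_i$ and $\|y-x\|_\infty\le\ve$. If the intervals
$I_i=[\lambda_i-\ve,\lambda_i+\ve]$ are disjoint, then $\mu_y(I_i)=\tau(c_i)$ for all $i$, and
$\mu_y$ is concentrated on their union.
\end{lemma}

\begin{proof}
Let $f\ge0$ be a continuous piecewise affine function with compact support, written as
$\sum\alpha_j(\cdot-t_j)^+$. Let $F$ be its primitive vanishing at $-\infty$. The function
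$z\mapsto\int F\,d\mu_z=\frac12\sum\alpha_j\|(z-t_je)^+\|^2$ has gradient $f(z)\in K$, so it is
increasing. Approximating indicators of half-lines by such $F$, we see that $\mu_z((t,\infty))$
and $\mu_z([t,\infty))$ increase with $z$. As $x-\ve e\le y\le x+\ve e$,
\[\mu_y(I_i)\ge\mu_x([\lambda_i,\infty))-\mu_x((\lambda_i,\infty))=\tau(c_i).\]
The right hand sides add up to the total mass $\tau(e)$.
\end{proof}

For an idempotent $p$ put $K(p)=\{k\in K:k\perp p'\}$. Let $\Hi(p)$ be the closed span of $K(p)$
and $U_p$ the orthogonal projection onto $\Hi(p)$. These projections play the role of the
compressions of \cite{AS}. If $p=1_B(x)$ and $f$ vanishes outside $B$, then $f(x)\in\Hi(p)$.

\begin{lemma}\label{face}
\begin{enumerate}[(a)]
\item If $p,q$ are orthogonal idempotents, then $(p,q,e-p-q)$ is a frame. Thus, for idempotents,
$p\perp q$ if and only if $p\le q'$.
\item $\Hi(p)$ is the closed span of $[0,p]$. If $x\in\Hi(p)$, then $x^+\in K(p)$, and
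$f(x)\in\Hi(p)$ whenever $f(0)=0$.
\item $U_pK=K(p)$ and $U_pe=p$. Hence $\|U_px\|_\infty\le\|x\|_\infty$ for $x\in M$.
\item $U_{a+b}U_{a+c}=U_a$ for mutually orthogonal idempotents $a,b,c$. In particular,
$\Hi(b)\perp\Hi(c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $x=p-q$ we have $x^+=p$, so $1_{(0,\infty)}(x)=1_{(0,\infty)}(p)=p$. Similarly,
$1_{(-\infty,0)}(x)=q$. Hence $e-p-q=1_{\{0\}}(x)$.

(b) Each $k\in K(p)$ is a limit of step functions $\sum\lambda_ic_i\le k$ of $k$, with
$\lambda_i>0$ and mutually orthogonal idempotents $c_i$. These are orthogonal to $p'$, so by (a)
they form a frame together with $p-\sum c_i$ and $p'$. This proves the first assertion. It also
shows that the vectors $\sum\lambda_ic_i-\lambda p$ are dense in $\Hi(p)$, because
$k_1-k_2=(k_1+\lambda p-k_2)-\lambda p$. Their positive parts lie in $K(p)$, so $x^\pm\in K(p)$
for all $x\in\Hi(p)$. If $B\cap(-\ve,\ve)=\emptyset$, then $1_B(x)\le|x|/\ve$, so
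$1_B(x)\in K(p)$. The last assertion follows by approximation.

(c) If $k\in K$ and $x=U_pk$, then $x^-\in\Hi(p)$ and $0\le\ip k{x^-}=\ip x{x^-}=-\|x^-\|^2$.
So $x\in K(p)$. Also, $p\in\Hi(p)$ and $p'\perp\Hi(p)$.

(d) For $k\in K$ the vector $y=U_{a+b}U_{a+c}k$ lies in $K(a+b)$, and
$\ip yb=\ip{U_{a+c}k}b=0$. Hence $y\in K(a)$ and $y=U_ay=U_ak$.
\end{proof}

The following estimate replaces compactness. For matrices it is a form of the gentle measurement
lemma \cite{Winter}.

\begin{lemma}\label{cont}
For idempotents $p,q$ and $x\in M\cap\Hi(p)$,
\begin{equation}\label{gentle}
\|x-U_qx\|\le16\|x\|_\infty\|p-q\|.
\end{equation}
Moreover, $U_q\to U_p$ strongly as $q\to p$ in $\Hi$.
\end{lemma}

\begin{proof}
Let $k\in[0,e]$, $z=k-8q'$, $k_1=z^+$ and $d=1_{(-4,\infty)}(z)$. Since $z\le e$, we have
$0\le k_1\le d\le e$. By \eqref{max}, $\ip{d-q}{k+4(q-q')}\ge0$, that is,
\[4\ip d{q'}+4\ip{d'}q\le\ip{d-q}k\le\ip k{q'}.\]
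Combining this with $\|k_1-z\|\le\|k-z\|$, we obtain
\[\ip{k_1}{q'}\le\tfrac14\ip k{q'},\qquad\|k_1-k\|^2\le16\ip k{q'}.\]
Iterating $k\mapsto k_1$ gives a Cauchy sequence whose limit lies in $K(q)$, within distance
$8\ip k{q'}^{1/2}$ of $k$. If $x\in\Hi(p)$ and $\|x\|_\infty=1$, then $x^\pm\in[0,p]$, and
$\ip{x^\pm}{q'}\le\|p-q\|^2$ by \eqref{dist}. This proves \eqref{gentle}.

If $w\in M$ and $U_pw=0$, then \eqref{gentle} with $p$ and $q$ interchanged gives
\[\|U_qw\|^2=\ip w{(I-U_p)U_qw}\le16\|w\|\|w\|_\infty\|p-q\|.\]
Hence $U_qy\to U_py$ for every $y\in M$, and $M$ is dense.
\end{proof}

\section{The Peirce decomposition}

For orthogonal idempotents $p,q$ let
\[U_{p,q}=U_{p+q}-U_p-U_q,\qquad T_p=\tfrac12(I+U_p-U_{p'}).\]
The operator $U_{p,q}$ is an orthogonal projection; denote its range by $\Hi(p,q)$. Since it
preserves $M$, the space $M\cap\Hi(p,q)$ is dense in $\Hi(p,q)$. We write
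$\chi=1_{(1/2,\infty)}$.

\begin{lemma}\label{tangent}
Let $p$ be an idempotent, $v\in M\cap\Hi(p,p')$ and $p_t=\chi(p+tv)$. Then, as $t\to0$,
\[\|p_t-p\|_\infty=O(t),\quad\|p_t-p-tv\|=o(t),\quad
\ip{p_t}{p'}=\tfrac12t^2\|v\|^2+o(t^2).\]
\end{lemma}

\begin{proof}
For small $t$, Lemma \ref{gap} gives $\tau(p_t)=\tau(p)$ and
$\|p+tv-p_t\|_\infty\le|t|\|v\|_\infty$. This proves the first relation. The vector $p+tv-p_t$
is a function of $p+tv$, so it is fixed by $N_t=U_{p_t}+U_{p_t'}$. Therefore
\[p+tv-p_t=tN_tv+U_{p_t'}p-U_{p_t}p'.\]
Here $N_tv\to0$ by Lemma \ref{cont}. The vectors $U_{p_t'}p=U_{p_t'}(p-p_t)$ and
$U_{p_t}p'=U_{p_t}(p_t-p)$ lie in $K$ and have $\|\cdot\|_\infty$-norm $O(t)$. By \eqref{dist},
the values of $\tau$ on them add up to $\|p-p_t\|^2=O(t^2)$. Since
$\|k\|^2\le\|k\|_\infty\tau(k)$ for $k\in K\cap M$, both have norm $O(|t|^{3/2})$. This proves
the second relation. Finally, $\tau(p_t)=\tau(p)$ gives
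$\ip{p_t}{p'}=\ip{p_t'}p=\frac12\|p_t-p\|^2$.
\end{proof}

The additivity proved next is known in the foundations of quantum mechanics as the absence of
third order interference \cite{Sorkin}. It is taken as an axiom in \cite{Nie,BMU}.

\begin{lemma}\label{peirce}
Let $\Hi$ be separable. For mutually orthogonal idempotents $c,d,f$ we have $T_{d+f}=T_d+T_f$
and $U_{c,d+f}=U_{c,d}+U_{c,f}$. Consequently, $\Hi(c,d+f)$ is the orthogonal sum of $\Hi(c,d)$
and $\Hi(c,f)$.
\end{lemma}

\begin{proof}
We first show that every frame $(c_1,c_2,c_3)$ satisfies
\begin{equation}\label{three}
I=\sum_{i=1}^3(U_{c_i'}-U_{c_i}).
\end{equation}
The mappings
\[G_1(y)=3(y-\tfrac13e)^+-3(y-\tfrac23e)^+,\quad G_3(y)=G_1(-y),\quad G_2=e-G_1-G_3\]
are Lipschitz gradients on $\Hi$. Put $x_0=c_1-c_3$ and
$B=\{y\in M:\|y-x_0\|_\infty<\frac13\}$. By Lemma \ref{gap}, for $y\in B$ the vectors $G_i(y)$
are indicator functions of $y$ forming a frame, with $G_1(y)=\chi(y)$ and $G_3(y)=\chi(-y)$.
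Moreover, $G_i(x_0)=c_i$.

Take a separable closed subspace $X$ of $(M,\|\cdot\|_\infty)$ which contains $x_0$ and is dense
in $\Hi$. By Theorem \ref{gat}, there are points $x\in B\cap X$ arbitrarily close to $x_0$ at
which $(G_1,G_2,G_3)|_X$ has a G\^ateaux derivative $(D_1,D_2,D_3)$. Fix such an $x$ and put
$p_i=G_i(x)$. As $G_i$ is Lipschitz on $\Hi$, the operator $D_i$ extends to a bounded operator
on $\Hi$. It is self-adjoint by \eqref{young}. By \eqref{max}, the mappings $G_1$ and $-G_3$ are
monotone operators on $B$, so $D_1$ and $-D_3$ are positive semidefinite. For $y\in B$ and
$i\ne j$,
\[\ip{G_i(y)-p_i}{G_j(y)-p_j}=-\ip{G_i(y)}{p_j}-\ip{p_i}{G_j(y)}\le0.\]
Hence $\ip{D_iv}{D_jv}\le0$ for all $v\in\Hi$.

Let $v$ belong to the spectral subspace of $D_2$ corresponding to $(0,\infty)$. Then
$v_s=\exp(-sD_2)v\to0$ as $s\to\infty$, and
\[\frac d{ds}\ip{D_1v_s}{v_s}=-2\ip{D_1v_s}{D_2v_s}\ge0.\]
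So $\ip{D_1v}v\le0$, which forces $D_1v=0$. The same argument, applied to $-D_2$ and $-D_3$,
shows that $D_3$ vanishes on the spectral subspace of $D_2$ corresponding to $(-\infty,0)$. Thus
\[\Hi=\ker D_1+\ker D_2+\ker D_3.\]

Put $N_i=\Hi(p_i)\oplus\Hi(p_i')$, so that $x\in N_i$. Let $v\in X$, $y=x+tv\in B$ and
$q=G_i(y)$. The vector $y$ is the sum of an element of $\Hi(q)$ and an element of $\Hi(q')$, both
of $\|\cdot\|_\infty$-norm at most $2$. By \eqref{gentle},
$|t|\dist(v,N_i)=\dist(y,N_i)\le64\|q-p_i\|$. Hence $\dist(v,N_i)\le64\|D_iv\|$ on $X$, and by
density on $\Hi$. In particular, $\ker D_i\subset N_i$.

Since $\Hi(p_i)\subset\Hi(p_j')$ for $i\ne j$, the three spaces $\Hi(p_i')$ span $\Hi$. By Lemma
\ref{face}(d), their projections commute and $U_{p_i'}U_{p_j'}=U_{p_k}$ for distinct $i,j,k$. So
$\prod_i(I-U_{p_i'})=0$, which expands to \eqref{three} for the frame $(p_i)$. Letting
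$x\to x_0$ and using Lemma \ref{cont}, we get \eqref{three} for $(c_i)$.

Identity \eqref{three} says that $T_{c_1}+T_{c_2}+T_{c_3}=I$. As $T_p+T_{p'}=I$, the mapping
$p\mapsto T_p$ is additive. Lemma \ref{face}(d) and \eqref{three} also give
\[4T_cT_d=I-U_{c'}-U_{d'}+U_{(c+d)'}=U_{c,d},\]
so $U_{c,d}$ is additive in $d$. Finally, two orthogonal projections whose sum is a projection
have orthogonal ranges.
\end{proof}

Our goal is the \emph{parallelogram law}
\begin{equation}\label{par}
(x+y)^2+(x-y)^2=2x^2+2y^2.
\end{equation}
We first prove it in $\Hi(c')$ by representing vectors as operators. The representation is
modelled on the shape operator of a submanifold, which depends linearly on the normal vector.
Here the set of idempotents takes the place of the submanifold.

\begin{lemma}\label{corner}
Let $\Hi$ be separable, $K$ irreducible and $c$ a nonzero idempotent. Then $\Hi(c,d)\ne\{0\}$
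for each nonzero idempotent $d\le c'$, and \eqref{par} holds for $x,y\in M\cap\Hi(c')$.
\end{lemma}

\begin{proof}
Put $V=\Hi(c,c')$. Let $v\in M\cap V$ and $c_t=\chi(c+tv)$. We claim that
\begin{equation}\label{shape}
\lim_{t\to0}2t^{-2}\ip{c_t}d=\|U_{c,d}v\|^2\qquad\text{for each idempotent }d\le c'.
\end{equation}
Put $w=U_{c,d}v$. By Lemma \ref{peirce}, $w\in M\cap\Hi(d,d')$, so Lemma \ref{tangent} applies
to $d_t=\chi(d-tw)$. Since $d_t\in\Hi(c+d)$,
\[0\le\ip{c_t}{d_t}=\ip{c_t}{U_cd_t}+\ip{c_t}{U_dd_t}+\ip{U_{c,d}c_t}{U_{c,d}d_t}.\]
The first term on the right is at most
$\tau(U_cd_t)=\ip c{d_t}\le\ip{d'}{d_t}=\frac12t^2\|w\|^2+o(t^2)$. The second is at most
$\ip{c_t}d$. The third equals $-t^2\|w\|^2+o(t^2)$. Hence
\[\liminf_{t\to0}2t^{-2}\ip{c_t}d\ge\|U_{c,d}v\|^2.\]
The same inequality holds for $c'-d$. On the other hand, by Lemmas \ref{tangent} and
\ref{peirce},
\[2t^{-2}\ip{c_t}{c'}\to\|v\|^2=\|U_{c,d}v\|^2+\|U_{c,c'-d}v\|^2.\]
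This proves \eqref{shape}.

Call $x=\sum\lambda_id_i$ simple if the $d_i$ are mutually orthogonal idempotents with sum $c'$.
For such $x$ let $\pi(x)=\sum\lambda_iU_{c,d_i}|_V$. The projections in this sum are mutually
orthogonal. By \eqref{shape},
\begin{equation}\label{pi}
\ip{\pi(x)v}v=\lim_{t\to0}2t^{-2}\ip{c_t}x\qquad(v\in M\cap V).
\end{equation}
For every $x\in M\cap\Hi(c')$ we have $|\ip{c_t}x|\le\|x\|_\infty\ip{c_t}{c'}$. Hence $\pi$ is
well defined and $\|\pi(x)-\pi(y)\|\le\|x-y\|_\infty$ for simple $x,y$. Each $x\in M\cap\Hi(c')$
is a $\|\cdot\|_\infty$-limit of simple vectors $x_n$ with $\|x_n^2-x^2\|_\infty\to0$, namely of
step functions of $x$. So $\pi$ extends to a mapping of $M\cap\Hi(c')$ into the bounded
self-adjoint operators on $V$, which satisfies \eqref{pi} and
\[\pi(x^2)=\pi(x)^2.\]
By \eqref{pi}, the mapping $\pi$ is linear, positive and contractive.

Suppose that $\pi(d)=0$, that is, $U_{c,d}=0$, for a nonzero idempotent $d\le c'$. By Lemma
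\ref{cont}, this property passes to limits of increasing nets, so by Zorn's lemma we may take $d$
maximal. Let $w\in M\cap\Hi(d,c'-d)$ and $d_t=\chi(d+tw)\le c'$. For small $t$ the projection
$\pi(d_t)$ has norm at most $\|d_t-d\|_\infty<1$, hence it is zero. By positivity, $\pi$ vanishes
on the idempotents $1_{[\ve,\infty)}(d+d_t)\le(d+d_t)/\ve$, and so on their limit
$s=1_{(0,\infty)}(d+d_t)\le c'$. Since $s'\perp d+d_t$, we have $d,d_t\le s$. Maximality gives
$s=d$, so $d_t\in\Hi(d)$. By Lemma \ref{tangent}, $w\in\Hi(d)$, whence $w=0$. Consequently,
$U_{d,d'}=U_{d,c}+U_{d,c'-d}=0$. Then $K=K(d)\oplus K(d')$, contrary to the irreducibility. This
proves the first assertion.

If $0\ne x\in M\cap\Hi(c')$, then $x^2\ge\ve d$ for some $\ve>0$ and some nonzero idempotent
$d\le c'$. Hence $\pi(x)^2\ge\ve\pi(d)\ne0$, so $\pi$ is injective. As operators satisfy
\eqref{par}, so do the elements of $M\cap\Hi(c')$.
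\end{proof}

\section{The parallelogram law}

In the second case of the next proof we adapt a norm computation of Barnum, M\"uller and Ududec
\cite{BMU}. The relation $T_pq=T_qp$ to which it leads goes back to Alfsen and Shultz \cite{AS}.

\begin{lemma}\label{irr}
If $\Hi$ is separable and $K$ is irreducible, then \eqref{par} holds for all $x,y\in M$.
\end{lemma}

\begin{proof}
Let $m_0$ be the infimum of $\tau$ over the nonzero idempotents.

\emph{Case 1: $m_0=0$.} Choose nonzero idempotents $c_n\to0$. By Lemma \ref{corner}, \eqref{par}
holds for $U_{c_n'}x$ and $U_{c_n'}y$. These vectors are bounded for $\|\cdot\|_\infty$ and tend
to $x$ and $y$ by Lemma \ref{cont}. By \eqref{square} we can pass to the limit.

\emph{Case 2: $m_0>0$.} Now each $\mu_x$ consists of finitely many point masses, all at least
$m_0$. So $M=\Hi$ and the two norms are equivalent. Call a minimal nonzero idempotent an
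\emph{atom}; thus $p$ is an atom if and only if $\dim\Hi(p)=1$. For any idempotent $p$, each
element of $\Hi(p)$ is a linear combination of finitely many orthogonal atoms with sum $p$. If
two idempotents $p,q$ are sufficiently close, then $\tau(p)=\tau(q)$ by Lemma \ref{gap}.
Moreover, by \eqref{gentle}, $U_q$ is then injective on $\Hi(p)$ and $U_p$ on $\Hi(q)$, so $p$ is
an atom if and only if $q$ is.

Let $q,r$ be orthogonal atoms, $u=q+r$ and $m=\tau(q)$. By Lemma \ref{corner},
$\dim\Hi(u)\ge3$. Hence
\[\Sigma=\{s\in\Hi(u):\tau(s)=\|s\|^2=m\}\]
is a connected sphere of positive radius in an affine hyperplane of $\Hi(u)$, with centre on
$\R u$. Let $S$ be the set of those $s\in\Sigma$ for which $s$ and $u-s$ are atoms. It is closed
and contains $q$. It is also open in $\Sigma$. Indeed, let $z\in\Sigma$ be close to $s\in S$. By
Lemma \ref{gap}, the idempotent $s_1=\chi(z)\le u$ is close to $s$, so $s_1\in S$. We have
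$z=U_{s_1}z+U_{s_1'}z=U_{s_1}z+U_{u-s_1}z$, so $z$ lies in the plane spanned by $s_1$ and $u$.
This plane meets $\Sigma$ only in $s_1$ and its antipode. Since $z$ is close to $s_1$, we get
$z=s_1$.

Therefore $S=\Sigma$. The antipode of $q$ is an atom in the span of $q$ and $r$, so it is $r$.
Thus $\tau(r)=m$, and $\Sigma$ has centre $u/2$ and radius $\sqrt{m/2}$. Every element of
$\Hi(u)$ is a combination of two antipodal points of $\Sigma$, so every atom below $u$ lies in
$\Sigma$. We draw two conclusions.

First, let $k=\alpha q+\beta r+w\in K$ with $w\in\Hi(q,r)$. The minimum of $\ip k\cdot$ on
$\Sigma$ is
\[\tfrac m2(\alpha+\beta)-\sqrt{\tfrac m2}\,
\bigl(\tfrac m2(\alpha-\beta)^2+\|w\|^2\bigr)^{1/2}.\]
It is nonnegative, whence
\begin{equation}\label{minor}
\|w\|^2\le2m\alpha\beta.
\end{equation}
Secondly, let $s,z\in\Sigma$ and $\theta=\ip sz/m$. Then $U_sz=\theta s$ and
$U_{s'}z=(1-\theta)(u-s)$, so
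\begin{equation}\label{sym}
2T_sz=s+z-(1-\theta)u=2T_zs.
\end{equation}

Now let $p,q$ be arbitrary atoms. Choose a frame of atoms $q_1=q,q_2,\dots,q_n$ such that
$U_qp=\alpha_1q$ and $U_{q'}p=\sum_{j\ge2}\alpha_jq_j$, where $\alpha_i\ge0$. By the above,
$\tau(q_j)=\tau(q)=:m$ for all $j$, so $\tau(p)=m\sum\alpha_i$. Lemma \ref{peirce} gives the
orthogonal decomposition $p=\sum_i\alpha_iq_i+\sum_{j\ge2}U_{q,q_j}p$. Applying \eqref{minor} to
the vectors $U_{q+q_j}p\in K$, we obtain
\[\tau(p)=\|p\|^2\le m\sum_i\alpha_i^2+2m\alpha_1\sum_{j\ge2}\alpha_j
=\frac{\tau(p)^2}m-2m\sum_{2\le i<j}\alpha_i\alpha_j.\]
Hence $\tau(p)\ge\tau(q)$, and by symmetry equality holds. Then at most one of
$\alpha_2,\dots,\alpha_n$ is nonzero. As $\ip p{q_j}=m\alpha_j$, either $p=q$ or $p\le q+q_j$ for
some $j\ge2$. By \eqref{sym}, $T_pq=T_qp$.

Finally, write an arbitrary $x$ as $\sum\lambda_jq_j$ with a frame of atoms $(q_j)$. Since
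$T_{q_j}x=\lambda_jq_j$, every atom $p$ satisfies
\[\ip{T_px}x=\sum_j\lambda_j\ip{T_{q_j}p}x=\sum_j\lambda_j^2\ip p{q_j}=\ip p{x^2}.\]
The left hand side is a quadratic form in $x$, and the atoms span $\Hi$. This gives \eqref{par}.
\end{proof}

We remove the separability and the irreducibility together, imitating the correspondence between
extreme traces and factors in operator algebras.

\begin{lemma}\label{general}
In every admissible triple, \eqref{par} holds for all $x,y\in M$.
\end{lemma}

\begin{proof}
Fix $x,y\in M$. Let $W\subset M$ be the smallest $\Q$-linear subspace which contains $e,x,y$ and
is invariant under $w\mapsto w^+$. It is countable. Put $W_+=W\cap K$. Let $\mathcal B$ be the
set of symmetric positive semidefinite $\Q$-bilinear forms $\beta:W\times W\to\R$ such that
\[\beta(e,e)=1,\qquad\beta(a,b)\ge0\ \ (a,b\in W_+),\qquad\beta(w^+,w^-)=0\ \ (w\in W).\]
If $a,b\in W\cap[0,ne]$ with $n$ an integer, then $0\le\beta(a,b)\le n^2$. So the convex set
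$\mathcal B$ is compact for the pointwise convergence. It contains
$\beta_0=\|e\|^{-2}\ip\cdot\cdot$.

For $\beta\in\mathcal B$ let $\Hi_\beta$ be the separable real Hilbert space obtained from
$(W,\beta)$ by factoring out the null vectors and completing. Let $K_\beta$ be the closure of the
image of $W_+$. By Lemmas \ref{moreau} and \ref{sd}, $K_\beta$ is self-dual and
$P_{K_\beta}w=w^+$ for $w\in W$. By density, $P_{K_\beta}$ is subadditive along $e$. An element
of $K_\beta$ orthogonal to $e$ is orthogonal to $W_+$, hence zero. Thus $(\Hi_\beta,K_\beta,e)$
is admissible.

If $\beta$ is an extreme point of $\mathcal B$, then $K_\beta$ is irreducible. Indeed, otherwise
there are nonzero orthogonal projections $Q_1,Q_2$ of $\Hi_\beta$ with sum $I$ which preserve
$K_\beta$. The forms $\beta_i(a,b)=\ip{Q_ia}{Q_ib}_\beta$ are nonnegative on $W_+$ and have sum
$\beta$, so they vanish on the pairs $(w^+,w^-)$. Strict positivity gives $\beta_i(e,e)>0$. Hence
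$\beta_i/\beta_i(e,e)\in\mathcal B$, and extremality yields $Q_1=\lambda I$ with $0<\lambda<1$,
which is impossible.

Let $\Delta_\beta$ be the difference of the two sides of \eqref{par}, computed in $\Hi_\beta$.
Express the four squares by \eqref{square}, with an integer $R\ge\|x\|_\infty+\|y\|_\infty$, and
replace the integrals by Riemann sums with nodes in $\frac1n\mathbb Z$. This gives vectors
$\Delta_n\in W$ independent of $\beta$. The integrands are bounded and Lipschitz in $t$,
uniformly in $\beta$. Therefore $\beta(\Delta_n,\Delta_n)\to\|\Delta_\beta\|_\beta^2$ uniformly
on $\mathcal B$, and the limit is a continuous affine function of $\beta$. By Lemma \ref{irr}, it
vanishes at the extreme points. By the Krein--Milman theorem it vanishes at $\beta_0$. Thus
$\Delta_n\to0$ in $\Hi$, which is \eqref{par}.
\end{proof}

\section{The main result}

\begin{theorem}\label{main}
Let $K,L$ be mutually dual pointed cones in a real Hilbert space $\Hi$, and let $e\in\Hi$. The
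assertions below are equivalent.
\begin{enumerate}[(i)]
\item $P_K$ and $P_L$ are subadditive along $e$.
\item There are a cone $K_0$ in a Hilbert space $\Hi_0$ and tracial JBW-algebras $(M_1,\tau_1)$,
$(M_2,\tau_2)$ such that, up to a surjective linear isometry,
\begin{gather*}
\Hi=\Hi_0\oplus L^2(M_1,\tau_1)\oplus L^2(M_2,\tau_2),\\
K=K_0\oplus L^2_+(M_1,\tau_1)\oplus L^2_+(M_2,\tau_2),\qquad e=(0,1,-1).
\end{gather*}
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\implies$(ii): By Lemma \ref{split}, it is enough to identify a nonzero admissible triple
$(\Hi,K,e)$ with $(L^2(M,\tau),L^2_+(M,\tau),1)$. Let $M$ and $\tau$ be as in Section 4, and
define
\[x\circ y=\tfrac14\bigl((x+y)^2-(x-y)^2\bigr)\qquad(x,y\in M).\]
By Lemma \ref{general} and the Jordan--von Neumann polarization argument, this commutative
product is additive in each variable. By \eqref{square} it is continuous on finite dimensional
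subspaces, so it is bilinear. In a commutative model it is the pointwise product. In particular,
$e$ is its unit and $x\circ x=x^2$.

Write $S_xv=x\circ v$. For $n\ge2$ and $\|x\|_\infty\le R$, Taylor's formula gives
\[x^n=(-R)^ne+n(-R)^{n-1}(x+Re)+n(n-1)\int_{-R}^Rt^{n-2}(x-te)^+\,dt.\]
The right hand side is a Lipschitz gradient on $\Hi$. On finite dimensional subspaces of $M$, the
derivatives of $x^2$ and of $x^4=(x^2)^2$ are given by $2S_x$ and $4S_{x^2}S_x$. By
\eqref{young}, the operators $S_x$, $S_{x^2}$ and $S_{x^2}S_x$ are symmetric on $M$. Hence
$S_{x^2}S_x=S_xS_{x^2}$, which is the Jordan identity. The symmetry of the operators $S_x$ also
gives $\tau(x\circ y)=\ip xy$ and $\tau((x\circ y)\circ z)=\tau(x\circ(y\circ z))$.

By Theorem \ref{jb}(a), $M$ is a JB-algebra. Its cone of squares is $K\cap M$. A bounded
increasing net in $M$ converges in $\Hi$, and its limit is its supremum in $M$. So $M$ is
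monotone complete, and the separating functionals $\ip k\cdot$, $k\in K$, are normal. Thus
$(M,\tau)$ is a tracial JBW-algebra. Finally, $M$ is dense in $\Hi$ and $K\cap M$ is dense in
$K$.

\smallskip
(ii)$\implies$(i): Let $(M,\tau)$ be a tracial JBW-algebra. For $a\in M$ and $b\ge0$, Theorem
\ref{jb}(b) gives $\tau(a^2\circ b)=\tau(2a\circ(a\circ b)-a^2\circ b)\ge0$. So $L^2_+(M,\tau)$
is contained in its dual. In the function algebra generated by $x\in M$ and $1$, the element $x$
is the difference of its pointwise positive and negative parts, and these are orthogonal. By
Lemmas \ref{moreau} and \ref{sd}, $L^2_+(M,\tau)$ is self-dual, and the projection of $x+t1$ onto
it is the pointwise positive part of $x+t1$. This is convex in $t$, and by density the convexity
holds for all $x\in L^2(M,\tau)$.

It follows that $L=K_0^*\oplus L^2_+(M_1,\tau_1)\oplus L^2_+(M_2,\tau_2)$. Along a line parallel
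to $e$, the first components of $P_K$ and $P_L$ are constant and the other two are convex.
\end{proof}

Pointedness is no real restriction: the subspaces $K\cap(-K)$ and $L\cap(-L)$ split off
orthogonally, and both projections are linear on them. On the other hand, both projections are
needed in (i). The projection onto an obtuse angle in the plane is subadditive along every
direction \cite{NN}, but this cone is irreducible and not self-dual.

For self-dual cones the result has an isotone form, in the spirit of the duality of \cite{SZN},
and a purely spectral form. A \emph{face} of $K$ is a nonempty subset $F\subset K$, not
necessarily closed, which is stable under sums and nonnegative multiples and contains $[0,a]$ for
every $a\in F$. Adapting the terminology of \cite{IN1}, we call $K$ \emph{correct} if the
orthogonal projection onto the closed span of each face maps $K$ into $K$. In Euclidean spaces
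the correct self-dual cones are the perfect cones of \cite{Barker}.

\begin{theorem}\label{second}
Let $K$ be a self-dual cone in a real Hilbert space $\Hi$, and let $e$ be strictly positive on
$K$. The assertions below are equivalent.
\begin{enumerate}[(i)]
\item $P_K$ is subadditive along $e$.
\item $P_K$ is isotone along $e$ and $K$ is correct.
\item Every vector of $\Hi$ lies in the range of a commutative model.
\item Up to a surjective linear isometry, $(\Hi,K,e)=(L^2(M,\tau),L^2_+(M,\tau),1)$ for a tracial
JBW-algebra $(M,\tau)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\iff$(iv) was shown in the proof of Theorem \ref{main}, and (i)$\implies$(iii) is Lemma
\ref{spec}.

\smallskip
(iii)$\implies$(i): If $x=Jg$, then $P_K(x+te)=J((g+t)^+)$, which is convex in $t$.

\smallskip
(i)$\implies$(ii): The last formula shows the isotonicity. Let $F$ be a face, and for $a\in F$
put $p_a=1_{(0,\infty)}(a)$. This is the limit of the idempotents $1_{[\ve,\infty)}(a)\in F$. By
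Lemmas \ref{face}(b) and \ref{cont}, the space $\Hi(p_a)$ lies in the closed span of $F$. It
contains $a$. If $a\le b$ in $F$, then $p_b'\perp a$, so $p_a\le p_b$. Hence the projection onto
the closed span of $F$ is the strong limit of the increasing net $(U_{p_a})_{a\in F}$, and it
preserves $K$.

\smallskip
(ii)$\implies$(i): The curve $\gamma(t)=P_K(x-te)$ is decreasing, and
$\delta(t)=P_K(te-x)=\gamma(t)-x+te$ is increasing. Being Lipschitz, $\gamma$ is almost
everywhere differentiable and is the integral of its derivative $-q_t$. Let $Q_t$ be the
projection onto the closed span of the face $F_t=\bigcup_{\lambda>0}[0,\lambda\gamma(t)]$. Right
difference quotients show that $q_t$ lies in the closure of $F_t$. Left difference quotients show
that $e-q_t=\delta'(t)$ lies in $K$ and is orthogonal to $F_t$. Thus $q_t=Q_te$. If $s<t$ are
points of differentiability, then $F_t\subset F_s$, so $q_s-q_t=Q_s(e-q_t)\in K$. Hence $\gamma$
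is convex.
\end{proof}

Finally, since we have made no assumption on dimension or extreme rays, the parallelogram law is
stable, uniformly over all self-dual cones.

\begin{corollary}\label{stab}
For each $\ve>0$ there is $\eta>0$ with the following property. Let $K$ be a self-dual cone in a
Hilbert space $\Hi$ of any finite or infinite dimension, and let $e\in K$ be a unit vector with
\[\dist\bigl(P_K(z+e)+P_K(z-e)-2P_Kz,\,K\bigr)\le\eta\qquad(z\in\Hi).\]
Put $|z|=P_Kz+P_K(-z)$ and $Q(z)=\int_{-2}^2(|z-te|-|t|e)\,dt$. Then
\[\|Q(x+y)+Q(x-y)-2Q(x)-2Q(y)\|\le\ve\qquad(x,y\in[-e,e]).\]
\end{corollary}

\begin{proof}
Otherwise, for some $\ve$ there are counterexamples $(\Hi_n,K_n,e_n,x_n,y_n)$ with $\eta=1/n$.
Form their ultraproduct $(\Hi,K,e,x,y)$ along a free ultrafilter. By Lemmas \ref{moreau} and
\ref{sd}, $K$ is self-dual and $P_K$ acts coordinatewise. So does $Q$, because its Riemann sums
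converge uniformly in $n$. We have $2P_Kz\le_KP_K(z+e)+P_K(z-e)$ for all $z$, so by homogeneity
$P_K$ is subadditive along $e$. In Lemma \ref{split} we have $e_2=0$, as $e\in K$. Hence $[-e,e]$
lies in the admissible summand $\Hi_1$. There $Q(z)=z^2$ for $\|z\|_\infty\le2$ by
\eqref{square}. By Lemma \ref{general}, the expression in the conclusion vanishes, although its
norm is at least $\ve$.
\end{proof}

\end{document}
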